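# A Worst-Case Analysis of the Dominant Aligned Subspace: DAS-Newton Is Quasi-Polynomial and DAS-Gauss–Newton Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

The dominant aligned subspace (DAS) of AliAhmad and Shukla is spanned by the fewest curvature eigenvectors that carry a fraction $\tau$ of the gradient energy. We ask how much of the insensitivity of Newton-type methods to conditioning survives this restriction. We count the iterations needed to halve the optimality gap, starting where the full-space method needs one. With condition number $\kappa$ and unrestricted dimension, the worst case is $\Theta(1+\sqrt{(1-\tau)\kappa})$ for DAS-Newton and $\Theta(1+(1-\tau)\kappa)$ for DAS-Gauss–Newton. In moderate dimension $p$, with $\tau$ fixed, the two methods separate much further. DAS-Newton needs $p^{(1+o(1))\log_2(\log\kappa/\log p)}$ iterations when $p$ is superpolylogarithmic and subpolynomial in $\kappa$. Its iteration count is quasi-polynomial, and not polynomial, in $p$ and $\log\kappa$. DAS-Gauss–Newton needs $\kappa^{1-o(1)}$ iterations as soon as $p/\log\kappa\to\infty$. The lower bounds use neither repeated eigenvalues nor ties.

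## 1 Introduction

Training a physics-informed neural network (PINN) is a nonlinear least-squares problem whose curvature spans many orders of magnitude. Newton and Gauss–Newton methods suit such problems because they are invariant under linear changes of the parameters. Their local convergence therefore does not depend on the condition number $\kappa$.

AliAhmad and Shukla (2026) restrict these methods to the DAS. At each iterate they rank the curvature eigenvectors by squared gradient coefficient and keep just enough of them to capture a fraction $\tau$ of the total. The ranking is Euclidean, so the invariance is lost. On a quadratic this costs little: each step multiplies the gradient energy by at most $1-\tau$, and $O(\log\kappa)$ steps halve the gap. Their Poisson experiment suggests a larger cost on nonlinear problems. With a line search, full Gauss–Newton reaches loss $10^{-9}$ within 70 iterations, while the restricted method takes 1300 to 2600, although $\tau\ge0.999$.

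**Related work.** Keeping a minimal set with a fixed share of the energy is the marking rule of Dörfler (1996) and a block Gauss–Southwell rule (Nutini et al., 2022). Cristofari (2024) analyzes greedy second-order steps in fixed coordinates. AliAhmad and Shukla, following Hoang and Lewis (2026), prove global convergence with constants polynomial in $\kappa$. Through the inexact Newton theory of Dembo et al. (1982), they also obtain linear convergence in a neighborhood of unspecified size.

Rates free of $\kappa$ are known when inexactness is measured in a Hessian norm (Ferreira and Svaiter, 2012; de Klerk et al., 2020), or when the Euclidean relative tolerance is $O(\kappa^{-1/2})$ (Zhang and Xiao, 2015). Zozoulenko et al. (2026) bound restricted Newton methods through the Hessian-norm angle between the restricted and full steps. For the DAS its squared cosine can be of order $1/\kappa$, so that approach gives $O(\kappa)$ iterations. Yudin and Gasnikov (2026) prove lower bounds for all Gauss–Newton-type methods. For nondegenerate solvable systems, their bounds concern the phase before quadratic convergence.

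We work inside the region of quadratic convergence, where any slowdown is due to the selection rule. Our lower bounds prescribe a trajectory and interpolate it, as Cartis et al. (2010) do, and use a recursion in the spirit of Klee and Minty (1972). Our main upper bound tracks regularized Newton decrements, related to those of Marteau-Ferey et al. (2019), at all dyadic scales at once.

## 2 Motivation

Three questions remain between the logarithmic count on quadratics and the general bound $O(\kappa)$: (1) whether a polynomial dependence on $\kappa$ occurs, and how close $\tau$ must be to one to remove it; (2) whether finite dimension helps, given that on a quadratic each eigenvector is selected at most once; and (3) whether DAS-Newton and DAS-Gauss–Newton (DAS-GN) behave alike near a zero-residual solution, as their full-space versions do. We answer all three.

## 3 Mathematical Preliminaries

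Unmarked norms are Euclidean, $\|h\|_A^2=h^\top Ah$, and $\log$ is the natural logarithm.

### 3.1 Problem Classes

The class $\mathcal N(p,\kappa)$ consists of the $C^3$ losses $\mathcal L:\mathbb R^p\to\mathbb R$ whose Hessian $H$ satisfies, everywhere,
$$I\preceq H\preceq\kappa I,\qquad |D^3\mathcal L[h,h,h]|\le2\|h\|_H^3 .$$
The second condition is self-concordance. The curvature matrix of this class is $B=H$.

The class $\mathcal G(p,\kappa)$ consists of the losses $\mathcal L=\frac12\|r\|^2$, with $r\in C^2(\mathbb R^p;\mathbb R^p)$, whose Jacobian $J$ satisfies, everywhere,
$$I\preceq J^\top J\preceq\kappa I,\qquad \|D^2r[h,h]\|\le\|Jh\|^2 .$$
The second condition is a differential form of the affine contravariant Lipschitz condition (Deuflhard, 2004). Here $B=J^\top J$. Since $\|J^{-1}\|\le1$, Hadamard's global inverse function theorem gives $\min\mathcal L=0$.

### 3.2 The DAS-Restricted Step

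Let $g_t=\nabla\mathcal L(\theta_t)$, and let $c_{t,j}$ be its coefficients in an orthonormal eigenbasis of $B_t=B(\theta_t)$, with eigenvalues $\lambda_{t,j}$. Order the indices by decreasing $c_{t,j}^2$. Let $\mathcal A_t$ be the shortest initial segment with $\sum_{j\in\mathcal A_t}c_{t,j}^2\ge\tau\|g_t\|^2$, and let $P_t$ project onto the corresponding eigenvectors. The iteration is
$$\theta_{t+1}=\theta_t+s_t,\qquad s_t=-B_t^{-1}P_tg_t, \tag{1}$$
and it stops if $g_t=0$. This is DAS-Newton on $\mathcal N$ and undamped DAS-GN on $\mathcal G$. Throughout, $\tau\in[\frac12,1)$.

### 3.3 Halving Time

Write $\Delta_t=\mathcal L(\theta_t)-\min\mathcal L$ and assume $0<\Delta_0\le1/100$. In this region Armijo backtracking with parameter $c_1\le1/4$ accepts the unit step (Lemma 4), so (1) is also the line-search method.

The *halving time* of a run is the first $T$ with $\Delta_T\le\Delta_0/2$. For the full-space methods it equals one. Let $T_{\rm N}(p,\kappa,\tau)$ and $T_{\rm GN}(p,\kappa,\tau)$ be its suprema over the two classes, over starting points, and over choices of eigenbasis and tie-breaking.

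## 4 Results

### 4.1 Unrestricted Dimension

**Theorem 1 (Dimension-free complexity).** There is an absolute constant $c>0$ such that, for all $\kappa\ge1$ and $\tau\in[\frac12,1)$,
$$c\sqrt{(1-\tau)\kappa}\ \le\ \sup_pT_{\rm N}\ \le\ 1+36\sqrt{(1-\tau)\kappa},$$
$$c\,(1-\tau)\kappa\ \le\ \sup_pT_{\rm GN}\ \le\ 1+144\,(1-\tau)\kappa .$$

Thus either method has a halving time bounded independently of $p$ and $\kappa$ exactly when $1-\tau=O(1/\kappa)$.

### 4.2 DAS-Newton in Finite Dimension

**Theorem 2 (Quasi-polynomial complexity).** Fix $\tau$ and put $D=\log_2(\log\kappa/\log p)$. There is $C=C(\tau)$ such that, for $\kappa\ge C$ and $\log\kappa\le p\le\kappa^{1/8}$,
$$\Big(\frac{p}{CD}\Big)^{D-3}\ \le\ T_{\rm N}(p,\kappa,\tau)\ \le\ \big(Cp\log^2\kappa\big)^{D+12}.$$
The upper bound holds for all $2\le p\le\kappa$ with an absolute constant.

In particular,
$$T_{\rm N}=p^{(1+o(1))D}\qquad\text{when}\qquad\frac{\log p}{\log\log\kappa}\to\infty\quad\text{and}\quad\frac{\log\kappa}{\log p}\to\infty .$$

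### 4.3 DAS-Gauss–Newton in Finite Dimension

**Theorem 3 (Logarithmic dimension suffices).** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that
$$T_{\rm GN}(p,\kappa,\tau)\ge\frac{((1-\tau)\kappa)^{1-\varepsilon}}{C_\varepsilon}\qquad\text{whenever}\qquad p\ge\frac{C_\varepsilon\log\kappa}{1-\tau}.$$

For fixed $\tau$ and $\kappa\to\infty$, the three theorems give the following worst-case halving times.

| Setting | Full space | DAS-Newton | DAS-GN |
|---|---|---|---|
| $p=\lceil\log^2\kappa\rceil$ | $1$ | $\exp\Theta((\log\log\kappa)^2)$ | $\kappa^{1-o(1)}$ |
| $p$ unrestricted | $1$ | $\Theta(\sqrt\kappa)$ | $\Theta(\kappa)$ |

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 5 Discussion

### 5.1 Interpretation of the Results

A step along a flat direction creates a small error in sharper directions. That error contributes little to the loss but can dominate the gradient energy, so the rule removes it first. Removing it creates errors in still sharper directions, and the work multiplies at each level.

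The two methods differ in the size of the error. A Newton step of length $a$ in the local norm creates an error of order $a^2$, so the recursion has depth about $\log\log\kappa$. A Gauss–Newton step also changes $J$, which moves an error of order $a\|r\|$ out of the untouched residual. The depth can then be of order $\log\kappa$.

The obstruction comes from the choice of score. Suppose that $c_{t,j}^2/\lambda_{t,j}$ replaces $c_{t,j}^2$ in both the ranking and the threshold. This is a predicted-decrease rule of the kind AliAhmad and Shukla suggest. Then $\|s_t\|_{B_t}^2\ge\tau\|g_t\|^2_{B_t^{-1}}\ge\tau\Delta_t$, and the standard argument of Lemma 4(i) gives $\Delta_{t+1}\le(1-\tau/4)\Delta_t$ for all $p$ and $\kappa$. This rule may select a larger subspace.

### 5.2 Limitations

The results concern full-batch, undamped steps with exact eigenvectors on nondegenerate problems. The hard instances depend on $\tau$, have dimension at least of order $1/(1-\tau)$, and are not PINN losses. We do not claim that their mechanism causes the slowdown in the Poisson experiment. The bounds of Theorem 2 differ by a factor $p^{O(1)}(\log\kappa)^{O(D)}$.

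### 5.3 Open Questions

**Is $p\asymp\log\kappa$ the threshold for DAS-GN?** We have not shown that $T_{\rm GN}=\kappa^{o(1)}$ when $p=o(\log\kappa)$.

**Does Theorem 2 extend to Krylov subspaces?** Our upper bound uses that the step removes the largest eigencomponents of the gradient entirely. A truncated conjugate gradient step need not do so.

## Appendix A. Upper Bounds

### A.1 Setting and one-step estimates

Put $\zeta=\sqrt{1-\tau}$ and $a_t=\|s_t\|_{B_t}$. Then
$$a_t^2=-g_t^\top s_t=\sum_{j\in\mathcal A_t}\frac{c_{t,j}^2}{\lambda_{t,j}},\qquad \frac{\|g_t\|^2}{2\kappa}\le a_t^2\le\|g_t\|^2,\qquad\|(I-P_t)g_t\|\le\zeta\|g_t\|. \tag{2}$$
In both classes $2\Delta_t\le\|g_t\|^2\le2\kappa\Delta_t$.

We use the following facts about self-concordant functions (Nesterov, 2004, Section 4.1). Let $g$, $H$ and $\Delta$ be the gradient, Hessian and gap at $\theta$. If $a=\|s\|_H<1$, then
$$H(\theta+s)\succeq(1-a)^2H,\qquad\|\nabla\mathcal L(\theta+s)-g-Hs\|_{H^{-1}}\le\frac{a^2}{1-a}, \tag{3}$$
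$$\mathcal L(\theta+s)\le\mathcal L(\theta)+g^\top s+\frac{a^2}{2(1-a)} . \tag{4}$$
The decrement $\nu=\|g\|_{H^{-1}}$ satisfies $\Delta\ge\nu-\log(1+\nu)$, and $\Delta\le\nu^2/(2(1-\nu))$ if $\nu<1$.

**Lemma 4 (One step).** Suppose $\Delta_t\le1/100$. In both classes $a_t\le1/3$, and

(i) $\Delta_{t+1}\le\Delta_t-a_t^2/4$;

(ii) $\sqrt{\Delta_{t+1}}\le\frac32\zeta\|g_t\|+\frac94a_t^2$.

In the class $\mathcal N$, moreover,

(iii) $\|g_{t+1}\|\le\zeta\|g_t\|+\frac32\sqrt\kappa\,a_t^2$.

*Proof.* Consider $\mathcal N$. Since $\frac13-\log\frac43>\frac1{100}$, we have $a_t\le\nu_t\le\frac13$, and (4) gives (i). By (3),
$$g_{t+1}=(I-P_t)g_t+e_t,\qquad\|e_t\|_{H_t^{-1}}\le\tfrac32a_t^2, \tag{5}$$
which gives (iii). By (i), $\nu_{t+1}\le\frac13$ as well. Hence $\sqrt{\Delta_{t+1}}\le\nu_{t+1}\le\frac32\|g_{t+1}\|_{H_t^{-1}}$, and (5) gives (ii).

Consider $\mathcal G$, and put $\hat r=r_t+J_ts_t$. Then $J_t^\top\hat r=(I-P_t)g_t$, so $\|\hat r\|\le\zeta\|g_t\|$ and $\hat r\perp J_ts_t$. Thus $\|\hat r\|^2=\|r_t\|^2-a_t^2$ and $a_t\le\|r_t\|\le\frac17$.

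The function $\phi(\xi)=\|J(\theta_t+\xi s_t)s_t\|$ satisfies $\phi'\le\phi^2$, so $\phi\le a_t/(1-a_t)$ on $[0,1]$. Taylor's formula gives $\|r_{t+1}-\hat r\|\le\frac12\max\phi^2\le0.7a_t^2$, and (ii) follows. Finally $\|r_{t+1}\|^2\le\|r_t\|^2-(1-0.2-0.01)a_t^2$, which gives (i). ∎

### A.2 Unrestricted dimension

*Proof of the upper bounds in Theorem 1.* The halving time $T$ is finite by (2) and Lemma 4(i). Since $\Delta_{T-1}>\Delta_0/2$, Lemma 4(i) gives
$$\sum_{t\le T-2}a_t^2\le2\Delta_0\le\sqrt{\Delta_0}/5 .$$
For $t\le T-2$, Lemma 4(ii) then gives $\frac32\zeta\|g_t\|\ge(2^{-1/2}-0.45)\sqrt{\Delta_0}$, so
$$\zeta\|g_t\|\ge\sqrt{\Delta_0}/6 . \tag{6}$$
For a full-space method the same argument applies with $\zeta=0$ and forces $T=1$.

By (2) and (6), $a_t^2\ge\Delta_0/(72\zeta^2\kappa)$ for $t\le T-2$. Hence $T-1\le144\zeta^2\kappa$ in both classes.

In $\mathcal N$, summing Lemma 4(iii) gives
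$$(1-\zeta)\sum_{t\le T-2}\|g_t\|\le\|g_0\|+0.3\sqrt{\kappa\Delta_0}\le(\sqrt2+0.3)\sqrt{\kappa\Delta_0}.$$
As $\zeta\le2^{-1/2}$, the sum is at most $6\sqrt{\kappa\Delta_0}$. With (6) this yields $T-1\le36\zeta\sqrt\kappa$. ∎

### A.3 DAS-Newton in finite dimension

Eigenvectors can rotate arbitrarily within a cluster, so we use quantities that do not depend on a basis. Let $m=1+\lfloor\log_2\kappa\rfloor$, $\Sigma=\{1,2,4,\dots,2^{m-1}\}$ and $q=\sqrt{2p}$. Define
$$y_t(\sigma)=\|g_t\|_{(H_t+\sigma I)^{-1}},\qquad\sigma\in\Sigma .$$

**Lemma 5 (Each step contracts one scale).** For each $t$ there is $\sigma_t\in\Sigma$ such that $a_t/q\le y_t(\sigma_t)\le qa_t$ and, for every $\sigma\in\Sigma$,
$$y_{t+1}(\sigma)\le\Big(1-\frac{\mathbf 1\{\sigma=\sigma_t\}}{8p}\Big)y_t(\sigma)+2a_ty_t(\sigma)+3a_t^2 . \tag{7}$$

*Proof.* We drop the index $t$ from $c_{t,j}$ and $\lambda_{t,j}$. Let $j_*\in\mathcal A_t$ maximize $c_j^2/\lambda_j$ over $\mathcal A_t$, and call the maximum $u^2$. Then $u^2\le a_t^2\le pu^2$. Choose $\sigma_t$ with $\sigma_t\le\lambda_{j_*}<2\sigma_t$, and consider
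$$y_t(\sigma_t)^2=\sum_j\frac{c_j^2}{\lambda_j+\sigma_t}.$$
The term $j_*$ is at least $u^2/2$, and each selected term is at most $u^2$. An unselected index has $c_j^2\le c_{j_*}^2$ by the greedy ordering, so its term is at most $c_{j_*}^2/\sigma_t\le2u^2$. Hence $u^2/2\le y_t(\sigma_t)^2\le2pu^2$, which proves the first claim.

The term $j_*$ is at least a fraction $1/(4p)$ of the sum. Replacing $g_t$ by $(I-P_t)g_t$ therefore multiplies the norm at scale $\sigma_t$ by at most $1-1/(8p)$. It increases the norm at no scale. By (3), $H_{t+1}+\sigma I\succeq(1-a_t)^2(H_t+\sigma I)$, so (5) gives
$$y_{t+1}(\sigma)\le(1-a_t)^{-1}\Big(\|(I-P_t)g_t\|_{(H_t+\sigma I)^{-1}}+\tfrac32a_t^2\Big).$$
Since $(1-a_t)^{-1}\le1+\frac32a_t\le\frac32$, (7) follows. ∎

**Lemma 6 (Runs of short steps).** Let $K=1000mp^3$ and $0<\alpha\le1/K$. Let $\mathcal I$ be a finite set of consecutive iterations on which $a_t\le\alpha$. Then at most $9mp\log(1/\alpha)-1$ of them have $a_t>K\alpha^2$.

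*Proof.* Let $\mathcal I'$ be the longest initial segment of $\mathcal I$ with $S:=\sum_{t\in\mathcal I'}a_t\le\frac14$. Fix a scale $\sigma$ that equals $\sigma_t$ for some $t\in\mathcal I'$, and let $t_\sigma$ be the first such time. Then $y_{t_\sigma}(\sigma)\le q\alpha$. For $t\in\mathcal I'$ with $t\ge t_\sigma$, (7) gives $y_t(\sigma)\le e^{2S}(q\alpha+3\alpha S)\le3q\alpha$, and therefore
$$y_{t+1}(\sigma)\le\Big(1-\frac{\mathbf 1\{\sigma=\sigma_t\}}{8p}\Big)y_t(\sigma)+9q\alpha a_t . \tag{8}$$
Summing (8) over these $t$ gives
$$\frac1{8p}\sum_{t\in\mathcal I':\,\sigma_t=\sigma}y_t(\sigma)\le q\alpha(1+9S)\le\tfrac{13}4q\alpha .$$
Now sum over $\sigma$ and use $a_t\le qy_t(\sigma_t)$ to obtain $S\le52mp^2\alpha$. Thus $S+\alpha<\frac14$, and maximality forces $\mathcal I'=\mathcal I$.

Suppose that $\sigma_t=\sigma$ and that $\sigma$ has occurred $k$ times earlier in $\mathcal I$. By (8),
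$$a_t\le q\big(e^{-k/(8p)}q\alpha+9q\alpha S\big)\le2p\,e^{-k/(8p)}\alpha+936mp^3\alpha^2 .$$
This is at most $K\alpha^2$ once $k\ge8p\log(1/\alpha)$. Each scale thus accounts for at most $8p\log(1/\alpha)+1$ steps with $a_t>K\alpha^2$. The claim follows because $\log(1/\alpha)\ge2$. ∎

*Proof of the upper bound in Theorem 2.* Let $T_*$ be the first time at which $\|g_t\|\le1/(8\sqrt\kappa)$. From then on, (2) and Lemma 4(iii) give $\|g_{t+1}\|\le0.9\|g_t\|$. Hence $\Delta_{T_*+k}\le\kappa\,(0.81)^k\Delta_0$ and $T\le T_*+\lceil5\log2\kappa\rceil$. For $t<T_*$, (2) gives $a_t>1/(12\kappa)$. In particular $T_*$ is finite.

Put $\alpha_i=K^{-1-2^i}$, so that $\alpha_{i+1}=K\alpha_i^2$. Let $n_i$ count the $t<T_*$ with $a_t>\alpha_i$. Lemma 4(i) gives $n_0+1\le1+4\Delta_0K^4\le K^4$. The steps counted by $n_i$ split the remaining ones into at most $n_i+1$ runs, so Lemma 6 gives
$$n_{i+1}+1\le(n_i+1)\cdot9mp\log(1/\alpha_i).$$

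Let $d\ge0$ be the least integer with $K^{2^d}\ge\kappa$. Then $\alpha_d<1/(12\kappa)$, so $T_*=n_d$. Since $K\ge p^3$ and $D\ge0$, we have $d\le D$. For $i<d$ we have $\log(1/\alpha_i)\le2\log\kappa$. Therefore
$$T_*\le K^4(18mp\log\kappa)^D,$$
and $m\le3\log\kappa$ completes the proof. ∎

## Appendix B. Lower Bounds

### B.1 Scope

All the lower bounds follow from one construction.

**Proposition 7 (Slow instances).** There is an absolute constant $C_*\ge3$ with the following property. Let $N,d\ge1$ be integers and let $p\ge10dN/(1-\tau)$.

(a) If $(1-\tau)\kappa\ge(C_*N)^{2^{d+1}-2}$, then $T_{\rm N}(p,\kappa,\tau)>N^d$.

(b) If $(1-\tau)\kappa\ge(C_*N)^d$, then $T_{\rm GN}(p,\kappa,\tau)>N^d$.

We first prescribe points $x_t$ and gradients $u_t$ in coordinates where the curvature matrix at each $x_t$ is the identity. We then interpolate these data and rescale the coordinates.

### B.2 The trajectory

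**Layers.** Layers $i=0,\dots,d$ each have $N$ *main* coordinates $(i,1),\dots,(i,N)$. Layer $d+1$ has
$$M=\lceil4(d+1)N/(1-\tau)\rceil\le9dN/(1-\tau)$$
*filler* coordinates. There are at most $10dN/(1-\tau)$ coordinates in total.

Let $\eta\le1/16$ be a small absolute constant, fixed in Section B.3. Define sizes $\delta_i$ and widths $w_i$ by $\delta_0=\frac1{10}$, $\delta_1=\frac1{20}$, $w_i=\delta_i/\sqrt N$ for $i\le d$, $w_{d+1}=\delta_{d+1}/\sqrt M$, and, for $1\le i\le d$,
$$\delta_{i+1}=\eta w_i^2\ \text{ in case (a)},\qquad\delta_{i+1}=\eta w_i\ \text{ in case (b)}. \tag{9}$$
In both cases $\delta_{i+1}\le w_i/16$ for $i\ge1$. Consequently, for $i\ge1$:

$(*)$ A vector supported in layers above $i$, with entries at most $2w_l$ in absolute value in layer $l$, has norm at most $3\delta_{i+1}$.

Give the main coordinates distinct *priorities* $\gamma_j\in(1,2)$. Every coordinate of a higher layer has higher priority, and within a layer the priority of $(i,k)$ decreases with $k$. Give the filler coordinates distinct numbers $\gamma_j\in(2,3)$. For $j$ in layer $i$ set $\lambda_j=(\gamma_j/w_i)^2$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. The $\lambda_j$ are distinct.

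**Order of moves.** Consider the tree of words of length at most $d$ over $\{1,\dots,N\}$. List it in depth-first order as $\omega_0=\emptyset,\ \omega_1=(1),\dots,\omega_n$, where $n\ge N^d$. For $t\ge1$, let $\pi(t)$ be the index of the parent of $\omega_t$.

At time $t$, with $\omega_t=(k_1,\dots,k_i)$, call the following main coordinates *pending*:

- all of layer $0$;
- the coordinates $(l,k)$ with $1\le l\le i$ and $k>k_l$;
- all of layer $i+1$, if $i<d$.

Let $j_t$ be the pending coordinate of highest priority. If $t<n$ and $\omega_{t+1}$ has length $l$ and last letter $k$, then $j_t=(l,k)$.

**Points and gradients.** Start from $x_0=0$. Given $x_t$, define $u_t$ as follows.

- For a pending coordinate $j$ in layer $i$, put $u_{t,j}=2x_{t,j}-w_i$. For the other main coordinates put $u_{t,j}=0$.
- On the filler, let the numbers $\sqrt{\lambda_j}\,|u_{t,j}|$ be distinct, lie in $(1,\gamma_{j_t})$, and exceed every priority below $\gamma_{j_t}$. Choose the signs so that $u_{t,j}x_{t,j}\ge0$.

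Put $b_t=x_t-u_t$. Let $P_t$ be the coordinate projector that the DAS rule selects for the coefficients $\Lambda^{1/2}u_t$, and set $x_{t+1}=x_t-P_tu_t$.

By induction, the main entries of $x_t$ in layer $i$ lie in $\{0,w_i\}$. Likewise all entries of $x_t$, $u_t$ and $b_t$ in layer $i\le d+1$ are at most $w_i$ in absolute value. A pending coordinate has coefficient $\pm\gamma_j$, and selecting it switches its value between $0$ and $w_i$.

**Lemma 8 (One main coordinate per step).** The only main coordinate selected at time $t$ is $j_t$. Moreover, if $\omega_t$ has length $i\ge1$ and $s=\pi(t)$, then:

(i) $b_t-b_s$ vanishes in layers $0,\dots,i$;

(ii) $x_t-x_s$ vanishes in layers $0,\dots,i-1$;

(iii) $\|x_t-x_{t'}\|\ge w_i$ if $\omega_{t'}$ is the parent or a sibling of $\omega_t$.

*Proof.* The ranking lists $j_t$ first, then the filler, then the other pending coordinates. The last group has energy less than $4(d+1)N\le(1-\tau)M$, while the total energy exceeds $M$. The threshold is therefore met before that group is reached.

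The main moves between times $s$ and $t$ all lie in layers $i$ or higher. Those in layer $i$ are $(i,1),\dots,(i,k_i)$, each made once. This proves (ii) and (iii).

A move in layer $l$ sets $x_j$ to $b_j$ and makes $j$ non-pending. It changes neither the value nor the status of any other coordinate in layers $0,\dots,l$. So it preserves $b$ in those layers, which proves (i). ∎

### B.3 Interpolation

In this section $i$ denotes the length of $\omega_t$, and $C$ denotes absolute constants.

For $t\ge1$ let $U_t$ be the open ball of radius $w_i/2$ about $x_t$. By Lemma 8(iii), the balls of siblings are disjoint and $x_{\pi(t)}\notin\overline{U_t}$. By Lemma 8(ii) and $(*)$, the ball of a child of $\omega_t$ lies within distance $3.5\delta_{i+1}<w_i/4$ of $x_t$. Hence the *shells* $\{w_i/4<\|x-x_t\|<w_i/2\}$ are pairwise disjoint.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac1{16}]$ and $0$ on $[\frac14,\infty)$. Put $\psi_t(x)=\chi(\|x-x_t\|^2/w_i^2)$. For $1\le k\le3$, the derivative $D^k\psi_t$ vanishes outside the shell and has operator norm at most $Cw_i^{-k}$, independently of the dimension. Near $x_t$, the function $\psi_{t'}$ equals $1$ if $\omega_{t'}$ is a nonempty prefix of $\omega_t$, and $0$ otherwise.

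Put $z_t=b_t-b_{\pi(t)}$. Lemma 8(i) and $(*)$ give $\|z_t\|\le3\delta_{i+1}$.

**Lemma 9 (Newton data).** In case (a), for small $\eta$, there is a smooth $F$ with $0.9I\preceq\nabla^2F\preceq1.1I$ and $|D^3F[h,h,h]|\le0.1\|h\|^3$ everywhere, such that $\nabla F(x_t)=u_t$ and $\nabla^2F(x_t)=I$ for $0\le t\le n$.

*Proof.* Take
$$F(x)=\tfrac12\|x-b_0\|^2-\sum_{t=1}^n\psi_t(x)\,\langle z_t,x-x_t\rangle .$$
Near $x_t$ the gradient telescopes to $x-b_t$, which gives the interpolation conditions. The second and third derivatives of the $t$-th summand vanish outside its shell. Since $\|z_t\|\le3\eta w_i^2$, their norms are at most $C\eta w_i$ and $C\eta$. The shells are disjoint, so it suffices that $C\eta\le0.1$. ∎

**Lemma 10 (Gauss–Newton data).** In case (b), for small $\eta$, there is a smooth map $\Phi$ whose Jacobian has singular values in $[0.9,1.1]$ and which satisfies $\|D^2\Phi[h,h]\|\le0.1\|h\|^2$ everywhere. For $0\le t\le n$, the matrix $D\Phi(x_t)$ is orthogonal and $D\Phi(x_t)^\top\Phi(x_t)=u_t$.

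*Proof.* We define orthogonal matrices $O_t$ along the tree, starting from $O_0=I$. Let $s=\pi(t)$ and $u'=x_t-b_s=u_t+z_t$. The vectors $u_t$ and $u'$ agree in layers $0,\dots,i$, and layer $0$ gives each of them norm at least $\delta_0$. Let $R_t$ be the planar rotation taking $u_t/\|u_t\|$ to $u'/\|u'\|$, and set $O_t=O_sR_t$. Then
$$\|O_t-O_s\|=\Big\|\frac{u_t}{\|u_t\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|z_t\|}{\delta_0}\le60\eta w_i .$$

Put $A_t(x)=O_t(x-b_t)$. By $(*)$, the parts of $u_t$ and $u'$ in layers above $i$ have norm at most $3\delta_{i+1}$. Hence
$$\|(A_t-A_s)(x_t)\|=\|R_tu_t-u'\|=\big|\|u_t\|-\|u'\|\big|\le\frac{9\delta_{i+1}^2}{2\delta_0}=45\eta^2w_i^2 .$$
Thus $\|A_t-A_s\|\le C\eta w_i^2$ on $U_t$. Define
$$\Phi=A_0+\sum_{t=1}^n\psi_t\,(A_t-A_{\pi(t)}).$$
Near $x_t$ this telescopes to $A_t$, which gives the interpolation conditions.

Outside the shells, $D\Phi$ is orthogonal and $D^2\Phi=0$. On the shell of $t$ we have $\Phi=A_s+\psi_t(A_t-A_s)$, so $\|D\Phi-O_s\|\le C\eta w_i$ and $\|D^2\Phi\|\le C\eta$. Again it suffices that $C\eta\le0.1$. ∎

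### B.4 Completion of the proofs

*Proof of Proposition 7.* Substitute $x=\beta\Lambda^{1/2}\theta$, where $0.81\beta^2\min_j\lambda_j=1$. Let $\mathcal L(\theta)=F(x)$ in case (a) and $r(\theta)=\Phi(x)$ in case (b). Lemmas 9 and 10 imply the higher-derivative conditions of Section 3.1, which are invariant under linear substitutions. Also $I\preceq B\preceq\kappa'I$ everywhere, with
$$\kappa'=14\Big(\frac{w_0}{w_{d+1}}\Big)^2\le\frac{504\,d}{1-\tau}\Big(\frac{\delta_1}{\delta_{d+1}}\Big)^2 .$$
Solving (9) gives
$$\Big(\frac{\delta_1}{\delta_{d+1}}\Big)^2=\Big(\frac{20N}\eta\Big)^{2^{d+1}-2}\ \text{ in case (a)},\qquad\Big(\frac{\delta_1}{\delta_{d+1}}\Big)^2=\Big(\frac N{\eta^2}\Big)^{d}\ \text{ in case (b)}.$$
So $\kappa'\le\kappa$ if $C_*$ is large enough.

At the point $\theta_t$ corresponding to $x_t$, we have $B_t=\beta^2\Lambda$ and $g_t=\beta\Lambda^{1/2}u_t$. The eigenvalues are simple and the nonzero scores are distinct, so the DAS is unique. In the variable $x$, the step (1) is $-P_tu_t$. The method therefore visits $x_0,\dots,x_n$.

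In both cases $\|u_t\|^2/2.2\le\Delta_t\le\|u_t\|^2/1.8$. Since $\|u_0\|^2\le\delta_0^2+\delta_1^2+\delta_{d+1}^2\le0.0126$, we get $\Delta_0\le0.007$. Layer $0$ is pending throughout, so $\Delta_t\ge0.01/2.2>\Delta_0/2$ for $t\le n$. Hence $T>n\ge N^d$.

To reach dimension exactly $p$, append uncoupled quadratic coordinates with new distinct curvatures in $[1,\kappa]$, and start them at their minimizer. They are never selected. ∎

*Proof of the lower bounds in Theorem 1.* Take $d=1$, with $N=\lfloor\sqrt{(1-\tau)\kappa}/C_*\rfloor$ in case (a) and $N=\lfloor(1-\tau)\kappa/C_*\rfloor$ in case (b). Then $T\ge N+1$, which also holds trivially if $N=0$. So $c=1/C_*$ works. ∎

*Proof of the lower bound in Theorem 2.* The range of $p$ gives $3\le D\le\log_2\log\kappa$ for large $\kappa$. Take $d=\lfloor D\rfloor-2$ and $N=\lfloor(1-\tau)p/(10d)\rfloor$. For large $\kappa$ we have $N\ge(1-\tau)p/(20D)\ge1$ and $C_*N\le p^{3/2}$. Since $2^{d+1}\le\log\kappa/(2\log p)$,
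$$(C_*N)^{2^{d+1}}\le\kappa^{3/4}\le(1-\tau)\kappa .$$
Proposition 7(a) gives $T_{\rm N}>N^d\ge N^{D-3}$. ∎

*Proof of Theorem 3.* Choose $N$, depending only on $\varepsilon$, with $(C_*N)^{1-\varepsilon}\le N$. Put $C_\varepsilon=10N$. If $(1-\tau)\kappa<C_*N$, the claimed bound is below one and there is nothing to prove. Otherwise let
$$d=\Big\lfloor\frac{\log((1-\tau)\kappa)}{\log(C_*N)}\Big\rfloor ,$$
so that $1\le d\le\log\kappa$. Proposition 7(b) applies and gives
$$T_{\rm GN}>N^d\ge\frac{(C_*N)^{(d+1)(1-\varepsilon)}}N\ge\frac{((1-\tau)\kappa)^{1-\varepsilon}}N .\qquad∎$$
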